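\documentclass{amsproc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\HH}{\mathcal{H}_N}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}

\title{Testing phase retrieval by norm retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Phase retrieval, norm retrieval, frames, stability}

\begin{abstract}
It is known that a frame yields phase retrieval exactly when all of its invertible images yield norm retrieval. We classify the sets of operators which can replace ``all'' here. In particular, $2N-1$ fixed operators suffice in $\mathbb{R}^N$ and $4N-4$ suffice in $\mathbb{C}^N$. These numbers are optimal up to $O(\log N)$, and exactly optimal for infinitely many $N$. We then prove a sharp stable version. For $k$ slightly larger than these numbers and beyond, the best $k$ norm retrieval tests determine the phase retrieval stability constant of every frame within a factor of exact order $1+\sqrt{N/\log(2+k/N)}$. Finally, we solve the problem of whether the equivalence extends to subspaces.
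\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval one asks whether the moduli of the frame coefficients of a signal determine it up to a unimodular scalar \cite{BCE}. Norm retrieval asks only for the length of the signal. It was introduced by Bahmanpour, Cahill, Casazza, Jasper and Woodland \cite{BCCJW}, who proved that a frame $\Phi$ yields phase retrieval if and only if $T\Phi$ yields norm retrieval for \emph{every} invertible operator $T$. They also asked whether this theorem extends to subspaces. Since then, real norm retrieval has been classified for frames \cite{H} and for projections \cite{CGJT}, and it has been shown that invertible operators can destroy phase retrieval by subspaces \cite{CCJW}. See \cite{TH} for recent work. To our knowledge, it was not known how many operators the theorem needs, how it treats stability constants, or whether either implication between phase retrieval and norm retrieval of all images holds for subspaces.

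We answer these three questions, over both the real and the complex numbers. We first classify the sets of operators which detect phase retrieval for all frames at once. It follows that $2N-1$ rank one perturbations of the identity are enough in $\mathbb{R}^N$, and $4N-4$ are enough in $\mathbb{C}^N$. No choice of operators saves more than $O(\log N)$, and nothing can be saved when $N=2^s+1\geq5$.

Our main result, Theorem \ref{main}, is the quantitative form of this equivalence. It bounds the phase retrieval stability constant of an arbitrary frame by the norm retrieval stability constants of $k$ of its images, and it identifies the best possible factor as $1+\sqrt{N/\log(2+k/N)}$, up to constants. Thus about $(2+\varepsilon)N$ real or $(4+\varepsilon)N$ complex operators lose a factor of order $\sqrt N$, and a loss independent of the dimension takes exponentially many operators.

For subspaces we show that both implications fail, for each subspace dimension $2\le r\le N-1$. What survives is a generic statement: for almost every family of proper subspaces, all invertible images yield norm retrieval if and only if they all yield phase retrieval.

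\section{Preliminaries}

Throughout, $N\geq2$ and $\HH$ is $\mathbb{R}^N$ or $\mathbb{C}^N$, with standard basis $\{e_i\}_{i=1}^N$. We put $\beta=1$ and $m_N=2N-1$ in the real case, and $\beta=2$ and $m_N=4N-4$ in the complex case. A \textbf{frame} is a finite spanning family $\Phi=\{\varphi_i\}_{i=1}^M$. It is \textbf{Parseval} if $\sum_i\varphi_i\varphi_i^*=I$. We write $T\Phi=\{T\varphi_i\}_{i=1}^M$ and $T^{-*}=(T^*)^{-1}$, and $P_W$ is the orthogonal projection onto $W$. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. Set
\[
d(x,y)=\min_{|c|=1}\|x-cy\|,\qquad
D_\Phi(x,y)^2=\sum_{i=1}^M\big(|\ip{x}{\varphi_i}|-|\ip{y}{\varphi_i}|\big)^2 .
\]

\begin{definition}
A frame $\Phi$ yields \textbf{phase retrieval} if $D_\Phi(x,y)=0$ implies $d(x,y)=0$, and \textbf{norm retrieval} if $D_\Phi(x,y)=0$ implies $\|x\|=\|y\|$. For subspaces $\{W_i\}$ the hypothesis is replaced by $\|P_{W_i}x\|=\|P_{W_i}y\|$ for all $i$.
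\end{definition}

We use the usual lifting to matrices (see \cite{BCMN}). If $H=xx^*-yy^*$, then
\[
\Tr(B^*BH)=\|Bx\|^2-\|By\|^2
\]
for every operator $B$. The form $\ip{Hz}{z}$ is nonpositive on $x^\perp$ and nonnegative on $y^\perp$, so it is not definite on any subspace of dimension at least two. It takes both signs if $x,y$ are linearly independent. Also, $H=0$ if and only if $d(x,y)=0$. More precisely, with $s=\|x\|^2+\|y\|^2$ we have $d(x,y)^2=s-2|\ip xy|$ and
\[
\|H\|_2^2=\|x\|^4+\|y\|^4-2|\ip xy|^2\geq\tfrac12\big(s^2-4|\ip xy|^2\big)\geq\tfrac s2\,d(x,y)^2 ,
\]
so that
\begin{equation}\label{lift}
\|xx^*-yy^*\|_2\geq\tfrac12\,d(x,y)\,(\|x\|+\|y\|).
\end{equation}

The following fact about quadratic forms is classical.

\begin{lemma}\label{cone}
Let $Q$ be self-adjoint with eigenvalues of both signs, and let $C=\{\varphi:\ip{Q\varphi}{\varphi}=0\}$. There are $\varphi_1,\dots,\varphi_M\in C$ such that every self-adjoint $H$ with $\ip{H\varphi_i}{\varphi_i}=0$ for all $i$ is a real multiple of $Q$.
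\end{lemma}

\begin{proof}
Choose the $\varphi_i\in C$ so that the $\varphi_i\varphi_i^*$ have the same real span as $\{\varphi\varphi^*:\varphi\in C\}$. Let $q,h$ be the quadratic forms of $Q,H$. Then $h$ vanishes on $C$. If $q(a)>0>q(b)$, the real polynomial $t\mapsto q(a+tb)$ has two distinct real roots, so $h(a+tb)$ is a constant multiple of it. Hence $h(a)/q(a)=h(b)/q(b)$. It follows that $h/q$ is constant off $C$, and so $h$ is a multiple of $q$.
\end{proof}

We will need three known results on phase retrieval.

\begin{theorem}[\cite{BCE,BH,CEHV}]\label{exist}
There is a frame of $m_N$ vectors which yields phase retrieval in $\HH$.
\end{theorem}

\begin{theorem}[\cite{WX}, see also \cite{HMW}]\label{wx}
Let $A_1,\dots,A_k$ be self-adjoint, and suppose the numbers $\ip{A_jx}{x}$ determine every $x\in\HH$ up to a unimodular scalar. Then $k\geq m_N-O(\log N)$. If $N=2^s+1\geq5$, then $k\geq m_N$.
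\end{theorem}

\begin{theorem}[\cite{XXX}]\label{gauss}
There is a frame $\Psi$ for $\HH$ with $d(x,y)\leq D_\Psi(x,y)\leq3\,d(x,y)$ for all $x,y$.
\end{theorem}

In fact \cite[Theorem 4.1]{XXX} shows that for long Gaussian frames the ratio of the two optimal constants approaches $1.659\ldots$ in the real case and $2.158\ldots$ in the complex case.

Finally, we collect some standard estimates. The unit ball and the unit sphere of $\mathbb{R}^n$ have $s$-nets with at most $(1+2/s)^n$ points. If $g$ is a standard Gaussian vector in $\mathbb{R}^n$ and $t>0$, then
\begin{equation}\label{tails}
\mathbb{P}(|g_1|>t)\leq e^{-t^2/2},\qquad \mathbb{P}(\|g\|\leq t\sqrt n)\leq(t\sqrt e)^n .
\end{equation}
The second bound comes from multiplying the volume of the ball by the maximum of the density. \v{S}id\'ak's inequality \cite{S} says that for any $z_1,\dots,z_m\in\mathbb{R}^n$,
\begin{equation}\label{sidak}
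\mathbb{P}\Big(\max_j|\ip g{z_j}|\leq t\Big)\geq\prod_{j=1}^m\mathbb{P}(|\ip g{z_j}|\leq t).
\end{equation}

\section{Phase retrieval by vectors and test sets}

Since $\ip z{T\varphi}=\ip{T^*z}{\varphi}$, the frame $T\Phi$ yields norm retrieval exactly when
\begin{equation}\label{pull}
D_\Phi(x,y)=0\quad\Longrightarrow\quad\|T^{-*}x\|=\|T^{-*}y\| .
\end{equation}
This holds for every invertible $T$ if $\Phi$ yields phase retrieval. We want to know which operators are needed for the converse.

\begin{definition}
A nonempty set $\TT$ of invertible operators on $\HH$ is a \textbf{test set} if a frame $\Phi$ yields phase retrieval whenever $T\Phi$ yields norm retrieval for all $T\in\TT$.
\end{definition}

The theorem of \cite{BCCJW} says that the set of all invertible operators is a test set. The implication $(2)\Rightarrow(1)$ below is the first step of its proof.

\begin{theorem}\label{classify}
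Let $\TT$ be a nonempty set of invertible operators on $\HH$. The following are equivalent:
\begin{enumerate}
\item $\TT$ is a test set.
\item If $\|T^{-*}x\|=\|T^{-*}y\|$ for all $T\in\TT$, then $d(x,y)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(2)\Rightarrow(1)$ This is immediate from \eqref{pull}.

$(1)\Rightarrow(2)$ Suppose $x_0,y_0$ violate (2). They are linearly independent, since dependent vectors with $\|T^{-*}x_0\|=\|T^{-*}y_0\|$ have $d(x_0,y_0)=0$. So Lemma \ref{cone} applies to $Q=x_0x_0^*-y_0y_0^*$ and gives a family $\Phi$. This family spans, since $z\perp\Phi$ makes $zz^*$ a multiple of $Q$, which forces $z=0$. It fails phase retrieval because $D_\Phi(x_0,y_0)=0$. On the other hand, if $D_\Phi(x,y)=0$ then $xx^*-yy^*=tQ$ for some real $t$, and for $T\in\TT$ we get
\[
\|T^{-*}x\|^2-\|T^{-*}y\|^2=t\big(\|T^{-*}x_0\|^2-\|T^{-*}y_0\|^2\big)=0 .
\]
So $T\Phi$ yields norm retrieval for every $T\in\TT$, and $\TT$ is not a test set.
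\end{proof}

We can now replace all invertible operators by a short list which does not depend on the frame. The proof makes semidefinite measurements definite by adding their sum to each of them, a device which also appears in \cite[Section 2]{F}.

\begin{theorem}\label{finite}
For every $\eta>0$ there are positive invertible operators $T_1,\dots,T_{m_N}$, with $\operatorname{rank}(I-T_j)\leq1$ and $\|I-T_j\|\leq\eta$, such that for every frame $\Phi$ in $\HH$ the following are equivalent:
\begin{enumerate}
\item $\Phi$ yields phase retrieval.
\item $T_j\Phi$ yields norm retrieval for $j=1,\dots,m_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\{\psi_j\}_{j=1}^{m_N}$ be as in Theorem \ref{exist}. Invertible operators preserve phase retrieval by vectors, so we may assume this frame is Parseval. Put $G_j=I+\eta\psi_j\psi_j^*$ and $T_j=G_j^{-1/2}$. Since $\|\psi_j\|\leq1$, the operators $I-T_j$ satisfy the stated bounds.

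Suppose $\|T_j^{-*}x\|=\|T_j^{-*}y\|$ for all $j$, that is, $\Tr(G_jH)=0$ for $H=xx^*-yy^*$. As $\sum_jG_j=(m_N+\eta)I$, we get $\Tr H=0$. Hence $\ip{H\psi_j}{\psi_j}=0$ for all $j$, and so $d(x,y)=0$. Now apply Theorem \ref{classify}.
\end{proof}

Conversely, Theorem \ref{classify} lets us apply Theorem \ref{wx} to the operators $(T^*T)^{-1}$ of any test set.

\begin{corollary}\label{count}
The least size $\tau_N$ of a test set equals the least number of positive definite quadratic forms which determine every vector of $\HH$ up to a unimodular scalar. In particular,
\[
m_N-O(\log N)\leq\tau_N\leq m_N ,
\]
and $\tau_N=m_N$ when $N=2^s+1\geq5$.
\end{corollary}

In the real case this least number of forms is the quantity $p_+(N)$ of \cite{F}. We do not determine its exact value for general $N$.

\section{Stable phase retrieval and stable norm retrieval}

If the images of a frame recover norms from noisy measurements, we would like to conclude that the frame recovers signals from noisy measurements.

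Let $\sigma(\Phi)$ and $\nu(\Phi)$ be the least constants, possibly infinite, such that
\[
d(x,y)\leq\sigma(\Phi)D_\Phi(x,y),\qquad\big|\|x\|-\|y\|\big|\leq\nu(\Phi)D_\Phi(x,y)
\]
for all $x,y$. Rescaling $T$ rescales $\nu(T\Phi)$, so we normalize by setting
\[
\nu_T(\Phi)=\frac{\nu(T\Phi)}{\|T^{-1}\|},\qquad S_T=\frac{T^{-*}}{\|T^{-1}\|}.
\]
As in \eqref{pull}, $\nu_T(\Phi)$ is the least constant with
\[
\big|\|S_Tx\|-\|S_Ty\|\big|\leq\nu_T(\Phi)D_\Phi(x,y).
\]
Since $\|S_T\|=1$, the left side is at most $d(x,y)$. So $\nu_T(\Phi)\leq\sigma(\Phi)$ always holds, and the question is how well this inequality can be reversed.

\begin{definition}
The \textbf{loss} $\Lambda(\TT)\in[1,\infty]$ of a nonempty set $\TT$ of invertible operators is the least constant such that every frame $\Phi$ for $\HH$ satisfies
\[
\sigma(\Phi)\leq\Lambda(\TT)\sup_{T\in\TT}\nu_T(\Phi).
\]
\end{definition}

\begin{theorem}\label{main}
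Put $R(N,k)=1+\sqrt{N/\log(2+k/N)}$.
\begin{enumerate}
\item There is an absolute constant $c>0$ such that every nonempty set $\TT$ of at most $k$ invertible operators on $\HH$ has $\Lambda(\TT)\geq c\,R(N,k)$.
\item Let $0<\varepsilon\leq1$ and $k\geq(2\beta+\varepsilon)N+1$. There is a set $\TT$ of at most $k$ positive operators, each of condition number at most $\sqrt3$, with $\Lambda(\TT)\leq C_\varepsilon R(N,k)$. Here $C_\varepsilon$ depends only on $\varepsilon$.
\end{enumerate}
\end{theorem}

We begin with (1), where the operators may be arbitrarily badly conditioned. We need a frame which is unstable for phase retrieval while all of its test images are uniformly stable for norm retrieval. Frames close to two hyperplanes are known to be unstable \cite{BCMN}. The point of the next result is that the tests cannot detect this if the hyperplanes are suitably placed.

\begin{proposition}\label{fool}
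Let $u,v$ be linearly independent unit vectors with $\ip uv$ real. Suppose $\delta>0$ and
\begin{equation}\label{almost}
|\ip{S_Tu}{S_Tv}|\leq\delta\big(\|S_Tu\|+\|S_Tv\|\big)\quad\text{for all }T\in\TT .
\end{equation}
Then there is a frame $\Phi$ with $\sigma(\Phi)\geq1/(3\sqrt2\,\delta)$ and $\nu_T(\Phi)\leq\sqrt6$ for all $T\in\TT$. In particular, $\Lambda(\TT)\geq1/(11\delta)$.
\end{proposition}

\begin{proof}
Define an invertible operator $L$ by letting $Le_1=u$ and $Le_2=v$, and letting $Le_3,\dots,Le_N$ be an orthonormal basis of $\{u,v\}^\perp$. Put
\[
E_1=\diag(\delta,1,1,\dots,1),\qquad E_2=\diag(1,\delta,1,\dots,1).
\]
With $\Psi$ from Theorem \ref{gauss}, let $\Phi$ consist of the vectors of $L^{-*}E_1\Psi$ followed by those of $L^{-*}E_2\Psi$. Then $D_\Phi(Lx,Ly)^2=\sum_{j=1}^2D_\Psi(E_jx,E_jy)^2$. Writing $d_j=d(E_jx,E_jy)$, we obtain
\begin{equation}\label{two}
d_1^2+d_2^2\leq D_\Phi(Lx,Ly)^2\leq9(d_1^2+d_2^2).
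\end{equation}

For $x=e_1+e_2$ and $y=e_1-e_2$ we have $d_1,d_2\leq2\delta$, so $D_\Phi(u+v,u-v)\leq6\sqrt2\,\delta$. The vectors $u+v$ and $u-v$ are orthogonal, so $d(u+v,u-v)=2$. This proves the bound on $\sigma(\Phi)$.

Now fix $T\in\TT$ and write $S=S_T$. By symmetry we may assume $\|Su\|\geq\|Sv\|$. Let $P$ be the orthogonal projection onto $\lspan\{Su\}$. By \eqref{almost}, $\|PSv\|\leq2\delta$. Define
\[
B_1=(I-P)SLE_1^{-1},\qquad B_2=PSLE_2^{-1}.
\]
Then $B_1e_1=0$, $\|B_1e_2\|\leq1$, $\|B_2e_1\|\leq1$ and $\|B_2e_2\|\leq2$. Both operators are contractions on $\{e_1,e_2\}^\perp$. By Cauchy--Schwarz, $\|B_1\|,\|B_2\|\leq\sqrt6$. Moreover,
\[
\|SLx\|^2=\|B_1E_1x\|^2+\|B_2E_2x\|^2 .
\]
So for all $x,y$, the triangle inequality in $\mathbb{R}^2$ and \eqref{two} give
\begin{align*}
\big|\|SLx\|-\|SLy\|\big|^2&\leq\sum_{j=1}^2\big|\|B_jE_jx\|-\|B_jE_jy\|\big|^2\\
&\leq6(d_1^2+d_2^2)\leq6D_\Phi(Lx,Ly)^2 .
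\end{align*}
As $L$ is onto, $\nu_T(\Phi)\leq\sqrt6$. Finally, $3\sqrt2\cdot\sqrt6<11$.
\end{proof}

To find $u$ and $v$ we use a known estimate from convex geometry \cite{CP,G}. We recall its proof by \v{S}id\'ak's inequality.

\begin{lemma}\label{slabs}
If $z_1,\dots,z_m$ lie in the unit ball of $\mathbb{R}^n$, there is a unit vector $v$ with $\max_j|\ip v{z_j}|\leq e^3\sqrt{2\log(2+m/n)/n}$.
\end{lemma}

\begin{proof}
Let $t=\sqrt{2\log(2+m/n)}$ and $s=e^{-t^2/2}\leq\min\{1/2,n/m\}$. By \eqref{tails} and \eqref{sidak}, a standard Gaussian vector $g$ satisfies $\max_j|\ip g{z_j}|\leq t$ with probability at least $(1-s)^m\geq e^{-2sm}\geq e^{-2n}$. It satisfies $\|g\|\leq e^{-3}\sqrt n$ with probability at most $e^{-5n/2}$. Choose $g$ in the first event and not in the second, and put $v=g/\|g\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Fix a unit vector $u$ and put $w_T=S_T^*S_Tu/\|S_Tu\|$, so that $\|w_T\|\leq1$. Regard $u^\perp$ as a real Euclidean space of dimension $n=\beta(N-1)\geq N/2$. Apply Lemma \ref{slabs} to the projections onto $u^\perp$ of the vectors $w_T$, together with those of the $iw_T$ in the complex case. Here $m/n\leq2k/N$. We obtain a unit vector $v\perp u$ with
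\[
|\ip v{w_T}|\leq\delta:=C\sqrt{\frac{\log(2+k/N)}{N}}\quad\text{for all }T\in\TT,
\]
where $C$ is absolute. Since $\ip{S_Tv}{S_Tu}=\|S_Tu\|\ip v{w_T}$, condition \eqref{almost} holds. Hence $\Lambda(\TT)\geq\max\{1,1/(11\delta)\}$, as required.
\end{proof}

We turn to (2). Let $\lambda(\TT)$ be the least constant, possibly infinite, such that
\[
d(x,y)\leq\lambda(\TT)\sup_{T\in\TT}\big|\|S_Tx\|-\|S_Ty\|\big|\quad\text{for all }x,y .
\]
Directly from the definitions,
\begin{equation}\label{easy}
\Lambda(\TT)\leq\lambda(\TT).
\end{equation}
We make $\lambda(\TT)$ small with random operators and a net argument. We measure a vector by its $N$ largest coordinates, which lets us treat the whole range of $k$ with one norm.

\begin{proposition}\label{random}
Let $0<\varepsilon\leq1$, let $m$ be an integer with $(2\beta+\varepsilon)N\leq m\leq Ne^N$, and put $\ell=\log(em/N)$. There are self-adjoint $A_1,\dots,A_m$ with $\|A_j\|\leq8\sqrt N$ such that
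\[
\max_j|\Tr(A_jH)|\geq c_\varepsilon\sqrt\ell\,\|H\|_2\quad\text{whenever }H=xx^*-yy^* .
\]
Here $c_\varepsilon>0$ depends only on $\varepsilon$.
\end{proposition}

\begin{proof}
Let the $A_j$ be independent standard Gaussian vectors in the real space of self-adjoint operators with the Hilbert--Schmidt inner product. Put $\mathcal{A}H=(\Tr(A_jH))_{j=1}^m$. If $\|H\|_2=1$, then $\mathcal{A}H$ is a standard Gaussian vector $g$ in $\mathbb{R}^m$. For $z\in\mathbb{R}^m$ define the norm
\[
\|z\|_*=\max_{|J|=N}\Big(\sum_{j\in J}z_j^2\Big)^{1/2}.
\]

\emph{Claim 1:} With probability at least $1/2$, we have $\|A_j\|\leq8\sqrt N$ for all $j$, and $\|\mathcal{A}H\|_*\leq10\sqrt{N\ell}\,\|H\|_1$ for all self-adjoint $H$.

\emph{Proof of Claim 1:} Let $\mathcal{N}$ be a $\frac14$-net of the unit sphere of $\HH$ with at most $81^N$ points. Given a seminorm $p$ on the self-adjoint operators, put $\kappa=\max_{\|x\|=1}p(xx^*)$. The spectral theorem gives $p(H)\leq\kappa\|H\|_1$. Since $\|xx^*-zz^*\|_1\leq2\|x-z\|$ on the unit ball, we get $\kappa\leq2\max_{x\in\mathcal{N}}p(xx^*)$.

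Taking $p(H)=|\Tr(A_jH)|$ and using $m\leq e^{2N}$, the first assertion fails with probability at most $m\,81^Ne^{-8N}\leq e^{-1.6N}<1/4$. Next take $p(H)=\|\mathcal{A}H\|_*$. There are at most $e^{N\ell}$ sets $J$, and $\mathbb{E}\exp(\frac14\sum_{j\in J}g_j^2)=2^{N/2}$ for each. Since $\ell\geq1+\log2$, the second assertion fails with probability at most
\[
81^N\,\mathbb{P}\big(\|g\|_*>5\sqrt{N\ell}\big)\leq81^Ne^{N\ell}2^{N/2}e^{-25N\ell/4}\leq e^{-4N}<1/4 .
\]

\emph{Claim 2:} There is $\eta\in(0,1)$, bounded below by a positive number depending only on $\varepsilon$, such that
\begin{equation}\label{union}
(24/\eta)^{2\beta N}\,\mathbb{P}\big(\|g\|_*\leq40\eta\sqrt{N\ell}\big)\leq1/4 .
\end{equation}

\emph{Proof of Claim 2:} Put $\rho=m/N$, so that $\ell=\log(e\rho)$. Let $q=\mathbb{P}(|g_1|>\sqrt\ell)$. Then $q$ is at least a positive absolute constant times $e^{-\ell/2}/\sqrt\ell$, so $\rho q\to\infty$ as $\rho\to\infty$. Fix an absolute constant $\rho_0\geq2$ such that $960^4e^{1-\rho q/2}\leq1/4$ for $\rho\geq\rho_0$.

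If $\rho\geq\rho_0$, take $\eta=1/40$. On the event in \eqref{union}, the number $X$ of indices with $|g_j|>\sqrt\ell$ is less than $N$. Now
\[
\mathbb{P}(X\leq N)\leq e^N\mathbb{E}e^{-X}\leq e^N(1-q/2)^m\leq e^{N(1-\rho q/2)},
\]
which gives \eqref{union}.

If $\rho<\rho_0$, we use $\|g\|^2\leq\rho\|g\|_*^2$. The event in \eqref{union} then implies $\|g\|\leq40\eta\sqrt{m\ell}$. By \eqref{tails} its probability is at most $(C_0\eta)^m$, where $C_0=40\sqrt{e\log(e\rho_0)}$. For $C_0\eta\leq1$, the left side of \eqref{union} is therefore at most
\[
\big[(24C_0)^{2\beta}(C_0\eta)^\varepsilon\big]^N .
\]
This is at most $1/4$ for a suitable $\eta$ depending only on $\varepsilon$, which proves Claim 2.

\medskip
Let $\Delta$ be the set of operators $H=xx^*-yy^*$ with $\|H\|_2=1$. Each has at most one positive and at most one negative eigenvalue, so it equals $aa^*-bb^*$ with $\|a\|,\|b\|\leq1$. Approximating $a$ and $b$ from an $\eta/8$-net of the unit ball covers $\Delta$ by at most $(24/\eta)^{2\beta N}$ Hilbert--Schmidt balls of radius $\eta/2$. So $\Delta$ has an $\eta$-net $\Delta_0\subset\Delta$ of at most this size. By the two claims we can choose the $A_j$ so that the bounds of Claim 1 hold and $\|\mathcal{A}H_0\|_*>40\eta\sqrt{N\ell}$ for all $H_0\in\Delta_0$.

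Given $H\in\Delta$, pick $H_0\in\Delta_0$ with $\|H-H_0\|_2\leq\eta$. The difference has rank at most four, so $\|H-H_0\|_1\leq2\eta$. Hence
\[
\sqrt N\max_j|\Tr(A_jH)|\geq\|\mathcal{A}H\|_*\geq(40\eta-20\eta)\sqrt{N\ell},
\]
and the result follows by homogeneity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Let $m=\min\{k-1,\lfloor Ne^N\rfloor\}$. Since $\lfloor Ne^N\rfloor\geq5N$, Proposition \ref{random} applies. Put $G_0=I$ and $G_j=I+A_j/(16\sqrt N)$ for $1\leq j\leq m$. Then $\frac12I\leq G_j\leq\frac32I$. Let $\TT$ consist of the operators $T_j=G_j^{-1/2}$, $0\leq j\leq m$.

For $H=xx^*-yy^*$ we have $\Tr(A_jH)=16\sqrt N\,(\Tr(G_jH)-\Tr(G_0H))$. So by \eqref{lift},
\[
\max_{0\leq j\leq m}|\Tr(G_jH)|\geq\frac{c_\varepsilon}{64}\sqrt{\frac\ell N}\;d(x,y)\,(\|x\|+\|y\|).
\]
On the other hand, $G_j=\|G_j\|S_{T_j}^*S_{T_j}$, so
\[
|\Tr(G_jH)|\leq\tfrac32(\|x\|+\|y\|)\,\big|\|S_{T_j}x\|-\|S_{T_j}y\|\big| .
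\]
With \eqref{easy} this gives $\Lambda(\TT)\leq96c_\varepsilon^{-1}\sqrt{N/\ell}$. If $m=k-1$ then $\ell\geq\log(2+k/N)$, and otherwise $\ell\geq N$. In both cases $\sqrt{N/\ell}\leq R(N,k)$.
\end{proof}

\begin{remark}
The coefficient $2\beta$ in Theorem \ref{main}(2) cannot be lowered, because fewer than $\tau_N$ operators always have infinite loss. Indeed, Theorem \ref{classify} then gives $x,y$ with $d(x,y)>0$ and $\|S_Tx\|=\|S_Ty\|$ for all $T\in\TT$. By \cite[Lemma 3.10]{CCJW}, two vectors of equal norm have coefficients of equal moduli in some orthonormal basis. Choose such a basis $\mathcal{B}_T$ for $S_Tx,S_Ty$, and let $\Phi$ be the union of the families $S_T^*\mathcal{B}_T$. Then $\nu_T(\Phi)\leq1$ for every $T\in\TT$, while $D_\Phi(x,y)=0$.
\end{remark}

In the real case Proposition \ref{fool} determines the loss of each individual set of operators. This is a quantitative form of Theorem \ref{classify}.

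\begin{theorem}
Every nonempty set $\TT$ of invertible operators on $\mathbb{R}^N$ satisfies $\lambda(\TT)/11\leq\Lambda(\TT)\leq\lambda(\TT)$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{easy}. Let $\delta>1/\lambda(\TT)$, and choose $x,y$ with
\[
\sup_{T\in\TT}\big|\|S_Tx\|-\|S_Ty\|\big|<\delta\,d(x,y).
\]
Both sides are continuous in $(x,y)$, so we may take $x,y$ linearly independent. After scaling and possibly replacing $y$ by $-y$, we have $x=tu+v$ and $y=tu-v$, with independent unit vectors $u,v$ and $t\geq1$. Then $d(x,y)=2$, and
\[
4t|\ip{S_Tu}{S_Tv}|=\big|\|S_Tx\|^2-\|S_Ty\|^2\big|\leq4\delta\big(t\|S_Tu\|+\|S_Tv\|\big).
\]
So \eqref{almost} holds, and $\Lambda(\TT)\geq1/(11\delta)$. Now let $\delta$ decrease to $1/\lambda(\TT)$.
\end{proof}

Our results leave a narrow range of $k$ open.

\begin{problem}
How large is the least possible loss of $k$ operators when $k\geq\tau_N$ and $k=2\beta N+o(N)$?
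\end{problem}

\section{Invertible operators and phase retrieval by projections}

For a finite family of subspaces $\{W_i\}_{i=1}^M$ of $\HH$, consider the following properties:
\begin{itemize}
\item[(a)] $\{W_i\}_{i=1}^M$ yields phase retrieval.
\item[(b)] $\{TW_i\}_{i=1}^M$ yields phase retrieval for every invertible $T$.
\item[(c)] $\{TW_i\}_{i=1}^M$ yields norm retrieval for every invertible $T$.
\end{itemize}
They are equivalent for lines, and the problem posed in \cite{BCCJW} is whether this persists for subspaces. Clearly (b) implies (a) and (c). An example with one plane and five lines in $\mathbb{R}^3$ shows that (a) does not imply (b) \cite[Example 3.18]{CCJW}. We settle the remaining implications, starting with a lemma.

\begin{lemma}\label{constant}
Let $H$ be self-adjoint, let $K$ be a subspace, and let $0<r<\dim K$. If $\Tr(P_WH)=\gamma$ for every $r$-dimensional $W\subset K$, then $\ip{Hz}z=\gamma/r$ for every unit vector $z\in K$.
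\end{lemma}

\begin{proof}
Given unit vectors $z,z'\in K$, choose an $(r-1)$-dimensional subspace $V\subset K$ orthogonal to both. Comparing $V\oplus\lspan\{z\}$ with $V\oplus\lspan\{z'\}$ gives $\ip{Hz}z=\ip{Hz'}{z'}$. Summing over an orthonormal basis of one $W$ identifies the common value.
\end{proof}

We first show that (c) does not imply (a). Subspaces with a common vector can yield norm retrieval, although they never yield phase retrieval \cite[Section 4]{CGJT}. We start from such a family, and then move it so that the pairwise intersections are as small as possible and no common vector remains.

\begin{theorem}\label{cnota}
Let $2\leq r\leq N-1$. There is a finite family of $r$-dimensional subspaces of $\HH$ which satisfies {\rm(c)} and fails {\rm(a)}. It can be chosen so that $\bigcap_iW_i=\{0\}$ and $\dim(W_i\cap W_j)=\max\{0,2r-N\}$ for $i\neq j$.
\end{theorem}

\begin{proof}
Call two $r$-dimensional subspaces \emph{transversal} if their intersection has dimension $\max\{0,2r-N\}$. Fix orthonormal vectors $u,v$. Let $Z$ be the set of $r$-dimensional subspaces $W$ with $\ip{P_Wu}v=0$, and let $Z_0\subset Z$ consist of those which contain $u$ or $v$. For $W\in Z$ we have $\|P_W(u+v)\|=\|P_W(u-v)\|$, so every subfamily of $Z$ fails (a).

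\medskip
\emph{Claim 1:} For every invertible $T$, the family $\{TW:W\in Z_0\}$ yields norm retrieval.

\emph{Proof of Claim 1:} This family includes all $r$-dimensional subspaces which contain $a=Tu/\|Tu\|$. Suppose $H=xx^*-yy^*$ satisfies $\Tr(P_WH)=0$ for all these subspaces $W$. Lemma \ref{constant}, applied to the $(r-1)$-dimensional subspaces of $a^\perp$, gives
\[
\ip{Hz}z=-\frac{\ip{Ha}a}{r-1}\quad\text{for all unit }z\in a^\perp .
\]
Since $\dim a^\perp\geq2$, the form of $H$ is not definite on $a^\perp$. So both sides vanish, and $\|x\|^2-\|y\|^2=\Tr H=0$.

\medskip
\emph{Claim 2:} Given finitely many $r$-dimensional subspaces $U_l$, every $W_0\in Z_0$ is a limit of members of $Z$ transversal to all of the $U_l$.

\emph{Proof of Claim 2:} By symmetry assume $u\in W_0$. If $r=N-1$, transversal means distinct, and it is enough to move $W_0$ among the hyperplanes containing $u$.

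Let $r\leq N-2$, and choose a unit vector $z_0$ orthogonal to $W_0$ and to $v$. For small $\theta>0$ and unit $z\in\{u,v\}^\perp$ near $z_0$, put
\[
w=(\cos\theta)u+(\sin\theta)z,\qquad n=-(\sin\theta)u+(\cos\theta)z .
\]
These vectors are multiples of $u+(\tan\theta)z$ and $u-(\cot\theta)z$. Each of the latter parametrizes, diffeomorphically, an open subset of the affine space $u+\{u,v\}^\perp$. This affine space spans $v^\perp$, whereas $U_l$ and $U_l^\perp$ have dimension at most $N-2$. So for almost every $(\theta,z)$ we have $w\notin U_l$ and $n\notin U_l^\perp$ for all $l$. Fix such a pair.

Every $r$-dimensional $W$ with $w\in W\subset n^\perp$ has $P_Wu=(\cos\theta)w\perp v$, and so belongs to $Z$. Since the orthonormal pair $(w,n)$ is close to $(u,z_0)$, there are such $W$ close to $W_0$. The space $U_l\cap n^\perp$ has dimension $r-1$ and embeds in the $(N-2)$-dimensional quotient $n^\perp/\lspan\{w\}$. A generic $(r-1)$-dimensional subspace $W/\lspan\{w\}$ of this quotient meets each of these images in dimension
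\[
\max\{0,2(r-1)-(N-2)\}=\max\{0,2r-N\}.
\]
Such a $W$ is transversal to every $U_l$. This proves Claim 2.

\medskip
Applying Claim 2 repeatedly to a countable dense subset of $Z_0$, we obtain pairwise transversal subspaces $W_1,W_2,\ldots\in Z$ whose closure in the Grassmannian contains $Z_0$. By Claim 1 and continuity, $\{TW_i\}_{i=1}^\infty$ yields norm retrieval for every invertible $T$. A vector in all of the $W_i$ lies in all members of $Z_0$, and so is zero.

It remains to find one finite subfamily which works for all $T$. Let the columns of the matrix $X_i$ be a basis of $W_i$, and put $Y_i=TX_i$. Then $P_{TW_i}=Y_i(Y_i^*Y_i)^{-1}Y_i^*$. Therefore
\[
f_i(T,H)=\det(Y_i^*Y_i)\,\Tr(P_{TW_i}H)
\]
is a real polynomial in the real coordinates of $T$ and of the self-adjoint operator $H$. By Hilbert's basis theorem, for all large $M$ the polynomials $f_1,\dots,f_M$ have the same common zeros as the whole sequence. So $\{W_i\}_{i=1}^M$ satisfies (c). For large $M$ its intersection is also $\{0\}$.
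\end{proof}

The opposite implication fails as well. An invertible operator can destroy not only phase retrieval by subspaces, but even the norm retrieval which comes with it.

\begin{theorem}\label{anotc}
Let $2\leq r\leq N-1$. There is a finite family of $r$-dimensional subspaces of $\HH$ which satisfies {\rm(a)} and fails {\rm(c)}.
\end{theorem}

\begin{proof}
It is enough to find an infinite family. Indeed, phase retrieval depends only on the real span of the projections, so it passes to some finite subfamily, and the failure of (c) passes to every subfamily. In each case below, $H=xx^*-yy^*$ is assumed to satisfy $\Tr(P_WH)=0$ for all $W$ in the family.

\medskip
\emph{Case 1: $r\leq N-2$.} Let $C=\{\varphi:|\ip\varphi{e_1}|=|\ip\varphi{e_2}|\}$. Take all $r$-dimensional subspaces contained in $C$, together with
\[
W_*=\lspan\{e_1,\;e_2-e_N,\;e_3,\dots,e_r\}.
\]
The cone $C$ is the union of the hyperplanes $(e_1-ce_2)^\perp$ with $|c|=1$. By Lemma \ref{constant}, the form of $H$ vanishes on each of them. By Lemma \ref{cone}, $H=t(e_1e_1^*-e_2e_2^*)$. Then $0=\Tr(P_{W_*}H)=t/2$, so (a) holds.

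Define $T$ by letting $T^{-*}$ send $e_2$ to $e_2+e_N$, send $e_N$ to $e_N-e_2$, and fix the other basis vectors. Put $x_0=T^{-*}e_1=e_1$ and $y_0=T^{-*}e_2=e_2+e_N$. Every $\varphi\in TC$ satisfies $|\ip{x_0}\varphi|=|\ip{y_0}\varphi|$, so $\|P_{TW}x_0\|=\|P_{TW}y_0\|$ whenever $W\subset C$. Since $T^{-1}e_2=e_2-e_N$, we also have $TW_*=\lspan\{e_1,\dots,e_r\}$, and the projections of $x_0$ and $y_0$ onto this space both have norm one. But $\|x_0\|\neq\|y_0\|$, so (c) fails.

\medskip
\emph{Case 2: $r=N-1$.} Let $Q=\diag(N-1,-1,\dots,-1)$, and take all hyperplanes $\varphi^\perp$ with $\varphi\neq0$ and $\ip{Q\varphi}\varphi=0$. For every self-adjoint $B$,
\begin{equation}\label{hyper}
\|\varphi\|^2\Tr(P_{\varphi^\perp}B)=\ip{((\Tr B)I-B)\varphi}\varphi .
\end{equation}
So Lemma \ref{cone} gives $(\Tr H)I-H=tQ$. Taking traces gives $\Tr H=0$, and hence $H=-tQ$. The form of $Q$ is definite on $e_1^\perp$, which has dimension at least two. So $t=0$, and (a) holds.

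Now let $B=2e_1e_1^*-e_2e_2^*$ and $Q_0=(\Tr B)I-B=\diag(-1,2,1,\dots,1)$. Choose a positive diagonal $T$ with $T^{-1}Q_0T^{-1}=-Q$. Since $T(\varphi^\perp)=(T^{-1}\varphi)^\perp$, equation \eqref{hyper} shows that $\Tr(P_{TW}B)=0$ for every $W$ in the family. So the image family does not distinguish $\sqrt2e_1$ from $e_2$, and (c) fails.
\end{proof}

By Theorem \ref{cnota}, (c) does not imply (b). We finish by showing that the exceptions are rare. The model for this result is the fact that a frame which yields norm retrieval but not phase retrieval loses norm retrieval under small perturbations (see the discussion in \cite{AFGLS}).

\begin{theorem}
Fix $1\leq r_1,\dots,r_M\leq N-1$, and let $\mathcal{G}$ be the manifold of families $\{W_i\}_{i=1}^M$ in $\HH$ with $\dim W_i=r_i$. If {\rm(c)} holds on an open subset of $\mathcal{G}$, then so does {\rm(b)}. Moreover, {\rm(b)} and {\rm(c)} are equivalent outside a nowhere dense subset of $\mathcal{G}$ of measure zero.
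\end{theorem}

\begin{proof}
Suppose (c) holds near $\{W_i\}_{i=1}^M$ and this family fails (b). Invertible operators act on $\mathcal{G}$ by homeomorphisms which preserve (c), so we may assume the family itself fails phase retrieval. Then $\Tr(P_{W_i}H)=0$ for all $i$ and some $H=xx^*-yy^*\neq0$, and (c) gives $\Tr H=0$. After scaling and a unitary change of coordinates, $H=e_1e_1^*-e_2e_2^*$.

We claim that $f(W)=\Tr(P_WH)$ takes both signs near each $W_i$. Suppose $W$ is a local maximum of $f$. Differentiating along $e^{tX}W$ for skew-adjoint $X$ shows that $P_W$ commutes with $H$. So $W$ and $W^\perp$ have orthonormal bases of eigenvectors of $H$. Rotating a basis vector of $W$ with eigenvalue $\mu$ through an angle $\theta$ toward a basis vector of $W^\perp$ with eigenvalue $\mu'$ changes $f$ by $(\mu'-\mu)\sin^2\theta$. Hence $\mu\geq\mu'$ for all such pairs. As $W$ and $W^\perp$ are nonzero, this forces $e_1\in W$ and $e_2\in W^\perp$, so $f(W)=1$. In the same way $f=-1$ at a local minimum. Since $f(W_i)=0$, the claim follows.

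Take arbitrarily small connected neighborhoods of the $W_i$. For $s\neq1$ close enough to $1$, the function $\|P_We_1\|^2-s^2\|P_We_2\|^2$ still takes both signs on each neighborhood, so it vanishes at some $W_i'$ there. The family $\{W_i'\}_{i=1}^M$ does not distinguish $e_1$ from $se_2$. It therefore fails norm retrieval, a contradiction.

We have shown that the set of families which satisfy (c) and fail (b) has empty interior. Identifying subspaces with their projections, this set is semialgebraic by the Tarski--Seidenberg theorem. So its closure has smaller dimension than $\mathcal{G}$ (see \cite[Chapter 2]{BCR}), which proves the last assertion.
\end{proof}

\end{document}
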